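# The Slowest Exponential Convergence of the Arimoto-Blahut Algorithm for Rational Channel Matrices of Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a channel matrix with linearly independent rows, Nakagawa, Takei, Hara and Watabe proved that the Arimoto-Blahut algorithm converges exponentially if no unused input symbol satisfies the Kuhn-Tucker condition with equality. We determine how slow this convergence can be when the matrix has $m$ rows and its entries are multiples of $1/q$. Let $T(m,q)$ be the largest time constant $1/(1-\theta_{\max})$ among such matrices, where $\theta_{\max}$ is the largest eigenvalue of the Jacobian matrix of the iteration. We prove that $T(m,q)=\exp(q^{\Theta(m)})$ for all $m,q\ge3$, whereas $T(2,q)=\Theta(q^2)$ and $T(m,2)=\Theta(m^2\log m)$. The lower bounds are attained by channels whose capacity-achieving distribution uses every input symbol. For $q\ge3$ and $m$ above an absolute constant, we also follow the iteration on these channels from the uniform distribution. Its distance from the optimum stays within a factor ${\rm poly}(m,q)$ of $1/N$ from $N=\exp({\rm poly}(m,q))$ until $N=\exp(q^{\Omega(m)})$.

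## 1 Introduction

The Arimoto-Blahut algorithm [1], [2] computes the capacity $C$ of a discrete memoryless channel by iterating a map $\lambda^{N+1}=F(\lambda^N)$ on the input distributions. If the rows of the channel matrix are linearly independent, the iterates tend to the unique capacity-achieving distribution $\lambda^*$.

Nakagawa, Takei, Hara and Watabe [3] traced slow convergence to the type-II indices. These are the input symbols that have probability zero under $\lambda^*$ but satisfy the Kuhn-Tucker condition with equality. If there are none, the largest eigenvalue $\theta_{\max}$ of the Jacobian matrix of $F$ at $\lambda^*$ is less than 1, and the convergence is exponential. They pointed out that deleting the type-II symbols therefore restores exponential convergence, and suggested applying their analysis to acceleration.

This paper asks how strong a quantitative form of their theorem can be. Among real matrices $\theta_{\max}$ can be arbitrarily close to 1. A matrix supplied to a computer, however, has entries with a common denominator $q$, and there are finitely many such matrices with $m$ rows and no zero column. The question is then an arithmetic one: how close can an index come to type-II without being of type-II? It arises already in [3]. With its entries read as exact, the three-input example of type-II there misses the required equality by one tenth of the logarithm of $3^{12}/2^{19}$, the Pythagorean comma (Example 1).

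Let $T(m,q)$ be the maximum of $1/(1-\theta_{\max})$ over the channel matrices with $m$ independent rows, entries in $(1/q)\mathbb Z$, and no type-II index. The number of outputs is not restricted. We will prove

$$
T(m,q)=\begin{cases}\Theta(q^2),&m=2,\\ \Theta(m^2\log m),&q=2,\\ \exp\big(q^{\Theta(m)}\big),&m\ge3,\ q\ge3,\end{cases}
$$

with absolute implied constants (Theorems 5 and 7). Thus the time constant can be doubly exponential in the number of inputs when every entry is $0$ or $1/3$. With three inputs, it can be doubly exponential in the number of digits of the entries.

Both bounds for $m,q\ge3$ have counterparts for the actual iterates from the uniform distribution. The upper bound holds from the first iteration (Theorems 1 and 2). In the other direction, for large $m$ the error can follow the $1/N$ law until $N=\exp(q^{\Omega(m)})$, although $\lambda^*$ is an interior point and no symbol can be deleted without lowering $C$ (Theorem 6).

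## 2 Related works

Exponential convergence for interior $\lambda^*$ was studied in [1], [5], [6], and was extended to channels without type-II indices in [3]. The sequel [4] treats the second order recurrence formula that arises when type-II indices exist. The bound of Fasoulakis, Varsos and Traganitis [7] is exponential down to a prescribed accuracy, with a base that depends on that accuracy. Wang [8] expresses the local contraction factor by a spectral gap, and Han and Li [9] study exponential convergence of the quantum algorithm. In rate-distortion theory, slowing down near a change of support was analyzed in [10]. To our knowledge, the worst rate in terms of the size and precision of the channel matrix has not been determined before.

Our upper bound rests on the separation theorem of Jeronimo, Perrucci and Tsigaridas [11]. Producing doubly exponentially small numbers by repeated powering is a classical device; see [11, Example 13], and [12] for doubly exponential lower bounds on value iteration for games. A channel cannot perform such powering directly on its output probabilities, because (7) below forces all of them to be at least $(mq)^{-O(q)}$. We apply it instead to the difference between two nearly equal probabilities. For large $q$ we use polynomials with small coefficients and a zero of high order at 1, obtained by the pigeonhole argument of Bloch and Pólya [13]; see also [14]. The normalization in Lemma 1 is in the spirit of Muroga [15] and of Chiang and Boyd [16].

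## 3 Channel matrix and Arimoto-Blahut algorithm

### 3.1 Definition of the algorithm

Let $\Phi$ be an $m\times n$ channel matrix with rows $P^1,\ldots,P^m$, where $m\ge2$. We always assume that $\Phi$ has rank $m$ and no zero column. Distributions are row vectors, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $I(\lambda)$ for the mutual information and $D$ for the Kullback-Leibler divergence, and put $Q^*\equiv\lambda^*\Phi$. All implied constants and all constants $\kappa,\kappa_0,\kappa_1,\ldots$ are absolute and positive.

With $Q^N\equiv\lambda^N\Phi$, the algorithm is

$$
\lambda_i^{N+1}=\frac{\lambda_i^N\exp D(P^i\|Q^N)}{Z_N},\qquad Z_N\equiv\sum_k\lambda_k^N\exp D(P^k\|Q^N).
$$

Throughout the paper, $\lambda^0$ is the uniform distribution. We use the standard relations [1], [2], [17]

$$
\sum_i\lambda_iD(P^i\|Q)=I(\lambda)+D(\lambda\Phi\|Q),\tag{1}
$$

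$$
\log Z_N\le I(\lambda^{N+1})\le C\le\log m.\tag{2}
$$

By (1), every input distribution $\pi$ satisfies

$$
D(\pi\|\lambda^N)-D(\pi\|\lambda^{N+1})=I(\pi)+D(\pi\Phi\|Q^N)-\log Z_N.\tag{3}
$$

Let $s\equiv\min_{v\ne0}\|v\Phi\|/\|v\|\in(0,1]$. Pinsker's inequality gives

$$
D(\lambda\Phi\|\pi\Phi)\ge\tfrac12s^2\|\lambda-\pi\|^2.\tag{4}
$$

### 3.2 Type of index and eigenvalues

The Kuhn-Tucker condition [17] says that $\lambda$ achieves the capacity if and only if $D(P^i\|\lambda\Phi)$ takes a common value on the support of $\lambda$ and no larger value elsewhere. That value is $C$. Put $\delta_i\equiv C-D(P^i\|Q^*)\ge0$. Following [3], the index $i$ is of

- *type-I* if $\lambda_i^*>0$,
- *type-II* if $\lambda_i^*=\delta_i=0$,
- *type-III* if $\delta_i>0$.

Define the positive definite matrix

$$
B\equiv\Big(\sqrt{\lambda_i^*\lambda_{i'}^*}\ \sum_j\frac{P^i_jP^{i'}_j}{Q_j^*}\Big)_{i,i'\text{ of type-I}},
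$$

and let $\beta$ be its smallest eigenvalue. Its largest eigenvalue is 1 [3].

**Theorem A** ([3], Theorems 2–5). *The eigenvalues of the Jacobian matrix of $F$ at $\lambda^*$ are one minus the eigenvalues of $B$, together with $e^{-\delta_i}$ for the indices of types II and III. If there is no type-II index and $\theta_{\max}<\theta<1$, then the iterates started near $\lambda^*$ are within a constant multiple of $\theta^N$ of $\lambda^*$.*

In the absence of type-II indices, we therefore have

$$
1-\theta_{\max}=\min\Big\{\beta,\ \min_{i\text{ of type-III}}(1-e^{-\delta_i})\Big\}.\tag{5}
$$

### 3.3 Rational channel matrices

For $m,q\ge2$, let $\mathcal R(m,q)$ be the set of channel matrices with $m$ rows, rank $m$, entries in $(1/q)\mathbb Z$ and no type-II index. It contains the identity matrix, and it is finite because $n\le mq$. Define

$$
T(m,q)\equiv\max_{\Phi\in\mathcal R(m,q)}\frac1{1-\theta_{\max}}.
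$$

Write $\Phi=A/q$, where $A$ is a nonnegative integer matrix with row sums $q$. For $w\ge0$ such that $x\equiv wA$ has positive components, define

$$
d_i(w)\equiv\sum_{j:A_{ij}>0}A_{ij}\log\frac{x_j}{A_{ij}}.\tag{6}
$$

We call a column *private* to row $i$ if its only nonzero entry is in row $i$. A private column with entry $p$ contributes $p\log w_i$ to $d_i(w)$.

**Lemma 1.** *There is exactly one $w\ge0$ with $wA>0$ and*

$$
d_i(w)\ge0,\qquad w_id_i(w)=0,\qquad i=1,\ldots,m,\tag{7}
$$

*namely $w^*=e^C\lambda^*$. It satisfies $d_i(w^*)=q\delta_i$ and $w_i^*\le1$. A row with a private column is of type-I. Further, with $x^*=w^*A$, we have $B=Y\,{}^tY$, where*

$$
Y_{ij}\equiv A_{ij}\sqrt{w_i^*/(qx_j^*)},\qquad i\text{ of type-I}.\tag{8}
$$

**Proof:** If $W=\sum_iw_i$ and $\lambda=w/W$, then $\lambda\Phi=x/(qW)$ and $D(P^i\|\lambda\Phi)=\log W-d_i(w)/q$. Hence (7) is the Kuhn-Tucker condition with $C=\log W$. All $x_j^*$ are positive because all $D(P^i\|Q^*)$ are finite. This also proves the assertion on private columns. If $w_i^*>0$, then $x_j^*\ge w_i^*A_{ij}$ gives $0=d_i(w^*)\ge q\log w_i^*$. Eq. (8) follows by substitution. $\blacksquare$

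Suppose that we add a *noiseless input*, that is, a row with the single entry $q$ in a new column. Then $w^*$ gains a component 1, $B$ gains an eigenvalue 1, and the old $w_i^*$ and $\delta_i$ are unchanged. In particular,

$$
T(m+1,q)\ge T(m,q).\tag{9}
$$

### 3.4 Examples

**Example 1.** The matrix used in [3, Example 2] to illustrate a type-II index is printed as

$$
\begin{pmatrix}0.8&0.1&0.1\\0.1&0.8&0.1\\0.3&0.3&0.4\end{pmatrix}.
$$

The best distribution with $\lambda_3=0$ is $(1/2,1/2,0)$, which gives $Q=(0.45,0.45,0.1)$. We have

$$
D(P^1\|Q)=3.3\log2-1.8\log3,\qquad D(P^3\|Q)=1.4\log2-0.6\log3,
$$

and hence

$$
D(P^3\|Q)-D(P^1\|Q)=\tfrac1{10}\log\big(3^{12}/2^{19}\big)=0.00135\ldots>0.
$$

The printed entries are presumably rounded. If they are taken as exact, all three indices are of type-I and the convergence is exponential.

**Example 2.** Exact type-II indices do occur for rational matrices. Let $q=3$, and let $A$ have the rows $(2,1,0)$, $(0,1,2)$, $(1,2,0)$. The input $(1/2,1/2,0)$ gives the uniform output, and the three rows have the same entropy. Thus the index 3 is of type-II.

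## 4 Upper bound on the time constant

### 4.1 Exponential convergence from the first iteration

Theorem A is local. We first give a global version with an explicit rate.

**Lemma 2.** *Let $\pi$ be an input distribution with support $\mathcal S$ and smallest positive component $\pi_{\min}$. For a positive distribution $\lambda$, put $U\equiv D(\pi\|\lambda)-\sum_{i\notin\mathcal S}\lambda_i$. Then $U\ge0$, and the following hold.*

*(a) If $D(\pi\|\lambda)\le\log m$, then $U\le4m\|\lambda-\pi\|^2/\pi_{\min}^2$.*

*(b) If $\|\lambda-\pi\|\le\pi_{\min}/2$, then $\sum_{i\in\mathcal S}(\lambda_i-\pi_i)^2\le5U$.*

**Proof:** We have $U=\sum_{i\in\mathcal S}\pi_i\varphi(\lambda_i/\pi_i)$, where $\varphi(u)=u-1-\log u\ge0$. On $[1/2,3/2]$,

$$
(u-1)^2/5\le\varphi(u)\le2(u-1)^2.
$$

This proves (b), and it proves (a) when $\|\lambda-\pi\|\le\pi_{\min}/2$. Otherwise the right hand side in (a) exceeds $m$, while $U\le\log m$. $\blacksquare$

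Let $\lambda^*_{\min}$ be the smallest positive component of $\lambda^*$, and define

$$
\rho\equiv\min\Big\{\frac{(s\lambda^*_{\min})^2}{8m},\ \min_{i\text{ of type-III}}\delta_i\Big\}.
$$

**Theorem 1.** *If there is no type-II index, then $1-\theta_{\max}\ge\rho/2$, and for all $N\ge0$,*

$$
C-I(\lambda^{N+1})\le D(\lambda^*\|\lambda^N)\le(1+\rho)^{-N}\log m.
$$

**Proof:** Since $Q_j^*\le1$, we have $\beta\ge\lambda^*_{\min}s^2\ge\rho$. As $\rho\le1$, the first assertion follows from (5).

Put $V_N\equiv D(\lambda^*\|\lambda^N)$. By (2) and (3), $V_N-V_{N+1}\ge C-I(\lambda^{N+1})$. In particular $V_N\le V_0\le\log m$. By (1), (4) and Lemma 2(a),

$$
C-I(\lambda^{N+1})=\sum_i\delta_i\lambda_i^{N+1}+D(Q^{N+1}\|Q^*)\ge\rho V_{N+1}.
$$

Thus $V_N\ge(1+\rho)V_{N+1}$, and both inequalities follow. $\blacksquare$

### 4.2 Separation from type-II

We cite the following result.

**Theorem B** ([11], Theorem 1). *Let $m\ge2$. Let $\mathcal T\subset\mathbb R^m$ be defined by $l$ polynomial equations and non-strict inequalities, and let $g$ be a further polynomial. Suppose that all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $H$, where $H\ge2m+2l$. If the minimum of $g$ on a compact connected component of $\mathcal T$ is not zero, then its absolute value is at least $(2^{4-m/2}Hd^m)^{-m2^md^m}$.*

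**Theorem 2.** *Every $\Phi\in\mathcal R(m,q)$ satisfies*

$$
\log\frac1{1-\theta_{\max}}\le\log\frac2\rho\le(2q+2)^m(mq)^{O(1)}.
$$

**Proof:** Define

$$
g_i(w)\equiv\prod_j(wA)_j^{A_{ij}}-\prod_jA_{ij}^{A_{ij}},
$$

with $0^0=1$. This polynomial has degree $q$, and its coefficients are at most $H\equiv2(mq)^q$ in absolute value. Let $\mathcal T$ be defined by $w_i\ge0$ and $g_i(w)=0$ for the type-I indices, and by $w_i=0$ for the others. Then $l\le2m$ and $H\ge6m$.

Lemma 1, applied to the type-I rows alone, shows that $w^*$ is an isolated point of $\mathcal T$. We apply Theorem B to the component $\{w^*\}$, with $d\in\{q,q+1\}$. Every nonzero number among the $w_i^*$ and $g_i(w^*)$ is then at least

$$
\eta\equiv\big(32(mq)^q(q+1)^m\big)^{-m(2q+2)^m}.
$$

Hence $\lambda^*_{\min}\ge\eta/m$. For a type-III index, $e^{q\delta_i}\ge1+\eta q^{-q}$, so $\delta_i\ge\eta q^{-q-1}/2$.

Finally, $A\,{}^tA$ is a positive definite integer matrix. Its determinant is at least 1 and its trace is at most $mq^2$, so $s^2\ge(mq^2)^{-m}$. We substitute these three bounds into the definition of $\rho$ and use Theorem 1. $\blacksquare$

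## 5 Nearly degenerate channel matrices

We now describe the matrices that will give the lower bound. Let $m\ge3$, and let $A$ be a nonnegative integer matrix with $m$ rows and row sums $q$. We say that $A$ is *$\delta$-degenerate* if there is a vector $w^\circ$ with $w_m^\circ=0$ such that the following hold.

**(D1)** $w_i^\circ\ge(mq)^{-2}$ for $i<m$, and $w^\circ A>0$.

**(D2)** $d_i(w^\circ)=0$ for $i<m$, and $d_m(w^\circ)=q\delta$.

**(D3)** $\|v\|_\infty\le mq\|vA\|_\infty$ for all $v\in\mathbb R^m$.

Condition (D3) implies that $A$ has rank $m$. If $\delta=0$, the index $m$ is of type-II. If $\delta>0$, it is of type-III by Lemma 1, and $\theta_{\max}\ge e^{-\delta}$. We also allow $\delta<0$. Inserting noiseless inputs before the last row preserves (D1)–(D3) and the value of $\delta$.

**Theorem 3.** *There is a constant $\kappa$ with the following property. Put $K\equiv(mq)^\kappa$, and let $A$ be $\delta$-degenerate with $0<|\delta|\le1/K$.*

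*(a) We have $A/q\in\mathcal R(m,q)$ and $1-\theta_{\max}\le K|\delta|$. If $\delta<0$, all indices are of type-I.*

*(b) For every $N\ge1$ with $e^K+KN\le1/(K|\delta|)$,*

$$
\frac1{e^K+KN}\le\|\lambda^N-\lambda^*\|\le\frac KN,\qquad C-I(\lambda^N)\ge\frac1{K(e^K+KN)^2}.\tag{10}
$$

**Proof:** See Appendix A. $\blacksquare$

The next lemma will be used to check (D3).

**Lemma 3.** *Let $i_0<m$. Then (D3) holds if*

- *every row other than $i_0$ and $m$ has a private column,*
- *some column has entry 1 in row $m$ and entry 0 in row $i_0$, and*
- *some column has equal positive entries in rows $i_0$ and $m$, and zeros elsewhere.*

**Proof:** Let $\|vA\|_\infty\le1$. The three assumptions give in turn $|v_i|\le1$ for $i\ne i_0,m$, then $|v_m|\le1+(m-2)q$, and then $|v_{i_0}|\le1+|v_m|\le mq$. $\blacksquare$

## 6 Construction of slow channel matrices

We construct $\delta$-degenerate matrices with a very small $\delta\ne0$ in three steps.

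**Step 1:** For any $q\ge3$, square a small asymmetry at the cost of twelve inputs.

**Step 2:** For large $q$, obtain a cancellation of order $q^{\Omega(1)}$, and apply it to three inputs.

**Step 3:** For large $q$, raise an asymmetry to the power $q^{\Omega(1)}$ at the cost of two inputs.

### 6.1 Step 1

A multigraph without loops or isolated vertices defines a channel as follows. The input is an edge. The output is either endpoint with probability $1/q$ each, and otherwise it is the edge itself. Thus the row of an edge $jk$ has entry 1 in the columns $j$ and $k$, and entry $q-2$ in a private column.

For $q\ge3$ the rows are independent and of type-I, and (7) reads $w_e^{q-2}x_jx_k=1$ for each edge $e=jk$. Put $y_j\equiv x_j^{-1/(q-2)}$ for each vertex $j$, and $r\equiv q-1\ge2$. Then $w_e=y_jy_k$, and $x_j=\sum_{e\ni j}w_e$ becomes

$$
y_j^{-r}=\sum_{k\sim j}y_k,\tag{11}
$$

where neighbors are counted with multiplicity.

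**Lemma 4.** *Let $q\ge3$ and $L\ge1$. For either sign of $\delta$, there is a $\delta$-degenerate matrix with $m=12L+2$ and*

$$
0<|\delta|\le6\,(5/6)^{2^L}.
$$

*If $q=3$, its entries are 0 and 1.*

**Proof:** Take a vertex $o$, vertices $a_\ell^\pm$ for $0\le\ell\le L$, and vertices $b_\ell^\pm,c_\ell^\pm$ for $0\le\ell<L$. Join $o$ to $a_0^+$. For each $\ell<L$, add the following twelve edges:

- two parallel edges $a_\ell^+b_\ell^+$ and two parallel edges $a_\ell^-b_\ell^-$;
- the four edges between $\{a_\ell^+,a_\ell^-\}$ and $\{c_\ell^+,c_\ell^-\}$;
- the two edges $b_\ell^\pm a_{\ell+1}^+$ and the two edges $c_\ell^\pm a_{\ell+1}^-$.

On the way to $a_{\ell+1}^+$, a convex function is applied to the two values at level $\ell$ and the results are averaged. On the way to $a_{\ell+1}^-$, the average is taken first. The discrepancy is positive and of second order, as we now show.

We denote the value $y_j$ by the name of the vertex $j$. All degrees are at most 6, so (11) gives $y_{\min}^{-r}\le6y_{\max}$ and $y_{\max}^{-r}\ge y_{\min}$. Hence $(y_{\max}/y_{\min})^{r-1}\le6$, and

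$$
y_{\max}/y_{\min}\le6.\tag{12}
$$

With $f(z)\equiv z^{-1/r}$, Eq. (11) gives

$$
b_\ell^\pm=f(2a_\ell^\pm+a_{\ell+1}^+),\qquad c_\ell^+=c_\ell^-=f(a_\ell^++a_\ell^-+a_{\ell+1}^-).
$$

Define, for $z>0$,

$$
G_\ell(z)\equiv z^r\big\{2f(a_{\ell-1}^++a_{\ell-1}^-+z)+2f(2z+a_{\ell+1}^+)+2c_\ell^+\big\}.
$$

Here the first term in the braces is omitted for $\ell=0$, and the last two are omitted for $\ell=L$. Since $r-1>1/r$, the function $G_\ell(z)/z$ is strictly increasing. Eq. (11) at $a_\ell^-$ and $a_\ell^+$ reads

$$
G_\ell(a_\ell^-)=1,\qquad G_\ell(a_\ell^+)=1-(a_\ell^+)^rE_\ell,\tag{13}
$$

where $E_0\equiv y_o>0$ and, for $\ell\ge1$,

$$
E_\ell\equiv b_{\ell-1}^++b_{\ell-1}^--2f(X),\qquad X\equiv a_{\ell-1}^++a_{\ell-1}^-+a_\ell^+.
$$

Put $\epsilon_\ell\equiv1-a_\ell^+/a_\ell^-$. If $E_\ell>0$, then (13) and the monotonicity give $a_\ell^+<a_\ell^-$ and $G_\ell(a_\ell^+)\le a_\ell^+/a_\ell^-$. That is,

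$$
0<\epsilon_\ell\le(a_\ell^+)^rE_\ell.\tag{14}
$$

In particular $\epsilon_0>0$, and $\epsilon_0\le5/6$ by (12).

Suppose that $\epsilon_{\ell-1}>0$, and put $\tau\equiv(a_{\ell-1}^--a_{\ell-1}^+)/X\in(0,\epsilon_{\ell-1}]$. Then $b_{\ell-1}^\pm=f(X)(1\mp\tau)^{-1/r}$. By the strict convexity of $f$ and the concavity of $z^{1/r}$,

$$
1<\frac{b_{\ell-1}^++b_{\ell-1}^-}{2f(X)}\le(1-\tau^2)^{-1/r}\le\frac1{1-\tau^2}.
$$

Therefore $0<E_\ell\le\tau^2(b_{\ell-1}^++b_{\ell-1}^-)\le\tau^2(a_\ell^+)^{-r}$, where the last inequality is due to (11). By (14), $0<\epsilon_\ell\le\epsilon_{\ell-1}^2$. Induction gives $0<\epsilon_L\le(5/6)^{2^L}$.

We now append the last row. Let $i_0$ be an edge at $a_L^-$. Copy its row, and in the copy move the entry 1 from the column $a_L^-$ to the column $a_L^+$. Let $w^\circ$ be the solution of (7) for the graph, extended by 0. Then

$$
q\delta=d_m(w^\circ)-d_{i_0}(w^\circ)=(q-2)\log(a_L^-/a_L^+),
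$$

and $0<\delta\le a_L^-/a_L^+-1\le6\epsilon_L$. Exchanging the roles of $a_L^+$ and $a_L^-$ in this paragraph changes the sign of $\delta$.

By (12), the numbers $w_e^\circ=y_jy_k$ differ by a factor of at most 36. Their sum is at least 1 by Lemma 1, so each is at least $1/(36m)\ge(mq)^{-2}$. This gives (D1), and Lemma 3 gives (D3). $\blacksquare$

**Example 3.** Take $q=3$, $L=10$ and $\delta>0$. We obtain a $122\times184$ channel matrix of rank 122 with entries $0$ and $1/3$. It has no type-II index, and $1-10^{-80}<\theta_{\max}<1$.

### 6.2 Step 2

Repeated squaring gives the doubly exponential dependence on $m$, but not the base $q$. For the latter we need a cancellation of high order that is never exact. We ensure the second property by using a sum of squares.

**Lemma 5.** *Let $R\ge4$ be an integer and $k\equiv\lfloor\sqrt{(R-2)/\log_2R}\rfloor$. There are integers $h_a$, $|a|<2R$, with $h_a=h_{-a}$, $\sum_ah_a=0$ and $0<S\equiv\sum_a|h_a|\le2R^2$, such that*

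$$
\psi(\tau)\equiv-\sum_ah_a\log(1+a\tau)
$$

*satisfies*

$$
0<\psi(\tau)\le S\,(2R|\tau|)^{2k}\qquad\text{for }0<|\tau|\le\frac1{4R}.\tag{15}
$$

**Proof:** To each subset of $\{0,\ldots,R-1\}$ assign its power sums of orders $0,\ldots,k-1$. There are at most $2R^{k(k+1)/2}<2^R$ possible values, so two subsets have the same power sums. The difference of their generating polynomials is a polynomial $g\ne0$ of degree less than $R$, with coefficients in $\{0,\pm1\}$, such that $g(e^\xi)$ vanishes to order at least $k$ at $\xi=0$. Define

$$
h(z)=\sum_ah_az^a\equiv g(z)^2+g(1/z)^2.
$$

Then $h_a=h_{-a}$, $0<S\le2R^2$, and $\sum_ah_aa^j=0$ for $0\le j<2k$. Since $|a\tau|\le1/2$, expanding the logarithms gives

$$
|\psi(\tau)|\le S\sum_{j\ge2k}\frac{(2R|\tau|)^j}j\le S\,(2R|\tau|)^{2k}.
$$

By Frullani's formula $\log u=\int_0^\infty(e^{-\xi}-e^{-u\xi})\,d\xi/\xi$ and $\sum_ah_a=0$, we also have

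$$
\psi(\tau)=\int_0^\infty e^{-\xi}\,h(e^{-\tau\xi})\,\frac{d\xi}\xi.
$$

This is positive, because $h$ is nonnegative on $(0,\infty)$ and has finitely many zeros there. $\blacksquare$

The number $\psi(1/(4R))$ is the logarithm of a ratio of two very close products of small integers. It plays the role of the comma in Example 1.

**Lemma 6.** *Let $R,k$ be as in Lemma 5, and let $q\ge100R^4$. For either sign of $\delta$, there is a $\delta$-degenerate matrix with $m=3$ and $0<|\delta|\le2^{-2k}$.*

**Proof:** The first two rows will have disjoint supports, and we take $w^\circ=(1,1,0)$. Then $d_1(w^\circ)=d_2(w^\circ)=0$.

A column with entries $(b,0,1)$ contributes $\log b$ to $d_3(w^\circ)$. One column $(1,0,b)$ together with $b-1$ columns $(b,0,1)$ contributes $-\log b$. With $S$ such groups of columns, each having $b=4R+a\le6R$, we can produce either of the sums

$$
\mp\sum_ah_a\log(4R+a)=\pm\psi\big(1/(4R)\big).
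$$

The entries used so far in any row sum to at most $72R^4<q$. Let $p$ be the amount missing from row 3, so that $0<p<q$. Add a column $(0,p,p)$, which contributes 0. Complete rows 1 and 2 with private columns.

By (15), $0<|\delta|\le S2^{-2k}/q\le2^{-2k}$. Condition (D1) is clear. If $\|vA\|_\infty\le1$, the private columns give $|v_1|,|v_2|\le1$, and the column $(0,p,p)$ gives $|v_3|\le2$. Hence (D3) holds. $\blacksquare$

### 6.3 Step 3

**Lemma 7.** *Let $R,k$ be as in Lemma 5, and let $q\ge18R^3$ and $L\ge1$. For either sign of $\delta$, there is a $\delta$-degenerate matrix with $m=2L+3$ and*

$$
0<|\delta|\le2^{-(2k)^L}.
$$

**Proof:** We first build a matrix with rows $\ell^+,\ell^-$ for $0\le\ell\le L$. Its columns are of three kinds.

- One column has entry 1 in row $0^+$ and entry 2 in row $0^-$.
- For each $\ell<L$ and each $a$, there are $|h_a|$ columns *of stage $\ell$*. They have entry $4R+a$ in row $\ell^+$ and entry $4R-a$ in row $\ell^-$. They also have entry 1 in row $(\ell+1)^+$ if $h_a>0$, and in row $(\ell+1)^-$ if $h_a<0$.
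- Each row has a private column that makes its sum $q$.

The columns of stage $\ell$ use $4RS$ of each row $\ell^\pm$, and $S/2$ of each row $(\ell+1)^\pm$. Thus the non-private entries of a row sum to at most $9R^3$, and its private entry is at least $q/2\ge S$. The private entries of $\ell^+$ and $\ell^-$ agree for $\ell\ge1$. That of $0^+$ exceeds that of $0^-$ by 1.

All rows are of type-I by Lemma 1. Let $w_\ell^\pm$ be the solution of (7), and put

$$
t_\ell\equiv w_\ell^+-w_\ell^-,\qquad\gamma_\ell\equiv\log(w_\ell^+/w_\ell^-).
$$

The component of $x=wA$ in a column of stage $\ell$ with parameter $a$ is

$$
x_{\ell,a}=4R(w_\ell^++w_\ell^-)+at_\ell+w_{\ell+1}^{\,{\rm sgn}\,h_a}.
$$

Since $h_a=h_{-a}$, the columns of stage $\ell$ contribute to $d_{\ell^+}-d_{\ell^-}$ the amount

$$
\Omega_\ell\equiv\sum_{a>0,\ h_a\ne0}2a|h_a|\log\frac{x_{\ell,a}}{x_{\ell,-a}}.
$$

This has the sign of $t_\ell$, because $x_{\ell,a}-x_{\ell,-a}=2at_\ell$. Put $\Omega_L\equiv0$.

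If $w_0^+$ and $w_0^-$ had a common value $u$, then $\Omega_0=0$, and we would have

$$
0=d_{0^+}-d_{0^-}=\log u+\log(3u)-2\log(3u/2)=\log(4/3).
$$

Hence $t_0\ne0$.

Suppose that $t_\ell\ne0$ and $\ell<L$. Let $p$ be the private entry of the rows $(\ell+1)^\pm$, and put $X\equiv4R(w_\ell^++w_\ell^-)+w_{\ell+1}^-$. The equation $d_{(\ell+1)^+}=d_{(\ell+1)^-}$ can be written as

$$
p\gamma_{\ell+1}+\Omega_{\ell+1}+\sum_{a:h_a>0}h_a\log\frac{X+at_\ell+t_{\ell+1}}{X+at_\ell}=\psi(t_\ell/X).\tag{16}
$$

We have

$$
2R\,\frac{|t_\ell|}X\le\frac{|t_\ell|}{2(w_\ell^++w_\ell^-)}\le\min\Big\{\frac12,\ |\gamma_\ell|\Big\}.
$$

So the right hand side of (16) is positive by (15). Every nonzero term on the left has the sign of $t_{\ell+1}$. Therefore $t_{\ell+1}>0$, and $p\ge S$ gives

$$
0<\gamma_{\ell+1}\le\min\{1/2,|\gamma_\ell|\}^{2k}.
$$

By induction, $0<\gamma_L\le2^{-(2k)^L}$.

Append a copy of row $L^-$ in which the private entry $p$ is moved to the private column of $L^+$. Let $w^\circ$ be $w$ extended by 0. Then $q\delta=d_m(w^\circ)=p\gamma_L$, so $0<\delta\le\gamma_L$. Exchanging the roles of $L^+$ and $L^-$ here changes the sign of $\delta$.

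Since $w_i^\circ\le1$, we have $x_j\le mq$. For $i<m$, it follows that

$$
0=d_i(w^\circ)\le(q/2)\log w_i^\circ+(q/2)\log(mq).
$$

This gives (D1). Lemma 3 gives (D3), with $i_0$ the row whose private column received the moved entry. $\blacksquare$

The three steps together cover all but finitely many pairs $(m,q)$.

**Theorem 4.** *There is a constant $\kappa_0$ such that, for all but finitely many pairs $m,q\ge3$ and for either sign of $\delta$, there is a $\delta$-degenerate matrix with $m$ rows, row sums $q$, and $0<|\delta|\le\exp(-q^{\kappa_0m})$.*

**Proof:** Choose $R$ as large as allowed in Lemma 6 or Lemma 7, respectively. In both cases $2k\ge q^{1/9}$ when $q$ is at least an absolute constant $q_0$. For such $q$, use Lemma 6 if $m\le4$, and Lemma 7 with $L=\lfloor(m-3)/2\rfloor\ge m/6$ if $m\ge5$. This gives $\log(1/|\delta|)\ge q^{m/54}\log2$.

For $3\le q<q_0$, use Lemma 4 with $L=\lfloor(m-2)/12\rfloor$. For large $m$, this gives

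$$
\log(1/|\delta|)\ge2^{m/13}\ge q^{m/(13\log_2q_0)}.
$$

In each case we insert noiseless inputs to obtain exactly $m$ rows. $\blacksquare$

## 7 Worst-case convergence speed

### 7.1 The case $m\ge3$, $q\ge3$

**Theorem 5.** *There are constants $\kappa_1,\kappa_2$ such that, for all $m,q\ge3$,*

$$
\exp(q^{\kappa_1m})\le T(m,q)\le\exp(q^{\kappa_2m}).
$$

*The lower bound remains true if the maximum is restricted to channels with $\lambda_i^*>0$ for all $i$.*

**Proof:** The upper bound follows from Theorem 2, since $mq\le q^m$.

For the lower bound, take the matrix of Theorem 4 with $\delta<0$. Since $\log K\le\kappa\log(q^m)$, we have $K|\delta|\le\exp(-q^{\kappa_0m/2})$ for all but finitely many pairs. Theorem 3(a) gives the assertion for these pairs.

For the remaining pairs, take the binary symmetric channel with crossover probability $p=\lfloor(q-1)/2\rfloor/q$, and add $m-2$ noiseless inputs. All indices are of type-I, and $\beta=(1-2p)^2\le1/4$. The time constant is thus at least $4>e$, so a sufficiently small $\kappa_1$ covers these finitely many pairs. $\blacksquare$

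**Theorem 6.** *There are constants $m_0,\kappa_3$ with the following property. Let $m\ge m_0$, $q\ge3$ and $K=(mq)^\kappa$. Then $K\le q^{\kappa_3m/2}$, and there is $\Phi\in\mathcal R(m,q)$ with $\lambda_i^*>0$ for all $i$, such that the iterates from the uniform distribution satisfy (10) for all $1\le N\le\exp(q^{\kappa_3m})$. In particular,*

$$
\frac1{2KN}\le\|\lambda^N-\lambda^*\|\le\frac KN\qquad\text{for }e^K\le N\le\exp(q^{\kappa_3m}).
$$

**Proof:** Put $\kappa_3\equiv\kappa_0/2$. We have $K\le q^{\kappa(1+\log_3m)}$. For sufficiently large $m_0$, independent of $q$, this gives $K\le q^{\kappa_3m/2}$ and

$$
K\big(e^K+K\exp(q^{\kappa_3m})\big)\le\exp(q^{\kappa_0m}).
$$

Apply Theorem 3 to the matrix of Theorem 4 with $\delta<0$. $\blacksquare$

**Remark 1.** For these channels, (10) shows that more than $e^K$ iterations are needed to reach $C-I(\lambda^N)\le e^{-5K}$. Hence the number of iterations needed for accuracy $\varepsilon$ on $\mathcal R(m,q)$ is not bounded by a polynomial in $m$, $q$ and $\log(1/\varepsilon)$. This holds even if $q=3$ is fixed, and even if $m=m_0$ is fixed.

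### 7.2 The cases $m=2$ and $q=2$

Neither of the assumptions $m\ge3$ and $q\ge3$ can be dropped from Theorem 5.

**Theorem 7.** *For $m,q\ge2$, we have $q^2/4\le T(2,q)\le2q^2$ and $T(m,2)=\Theta(m^2\log m)$. The lower bounds are attained by channels with $\lambda_i^*>0$ for all $i$.*

**Proof:** See Appendix B. $\blacksquare$

## 8 Conclusion

For channel matrices of rank $m$ with denominator $q$ and no type-II index, we determined the worst time constant of the exponential convergence established in [3]. It is polynomial when $m=2$ or $q=2$, and it is $\exp(q^{\Theta(m)})$ otherwise. For large $m$ and $q\ge3$, a channel with only type-I indices can exhibit $1/N$ convergence for a doubly exponential number of iterations. A practical iteration bound must therefore involve the distance from type-II, as $\rho$ does in Theorem 1.

We have not determined the constant in the exponent. By Theorem 2 and Lemma 7, the limit points of $\log\log T(m,q)/(m\log q)$, as $m$ and $q$ both tend to infinity, lie in $[1/12,1]$.

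## Appendix A: Proof of Theorem 3

Put $M\equiv(mq)^3$, $C^\circ\equiv\log\sum_iw_i^\circ$, $\lambda^\circ\equiv e^{-C^\circ}w^\circ$ and $Q^\circ\equiv\lambda^\circ\Phi$. As in Lemma 1, $w_i^\circ\le1$. By (D1) and (D3), the numbers $\lambda_i^\circ$ $(i<m)$, $Q_j^\circ$ and $s$ are all at least $1/M$. By (D2), $D(P^i\|Q^\circ)=C^\circ$ for $i<m$, and $D(P^m\|Q^\circ)=C^\circ-\delta$. Thus (1) and (4) give

$$
I(\lambda)=C^\circ-\delta\lambda_m-D(\lambda\Phi\|Q^\circ)\le C^\circ+|\delta|\,\|\lambda-\lambda^\circ\|-\frac{\|\lambda-\lambda^\circ\|^2}{2M^2}.\tag{17}
$$

Since $I(\lambda^*)\ge I(\lambda^\circ)=C^\circ$, we obtain

$$
\|\lambda^*-\lambda^\circ\|\le2M^2|\delta|,\qquad0\le C-C^\circ\le M^2\delta^2/2.\tag{18}
$$

**Proof of (a).** The case $\delta>0$ was noted before the theorem. Let $\delta<0$. If $\kappa$ is large enough, (18) gives $\lambda_i^*>0$ for $i<m$, and $Q_j^*\ge1/(2M)$. If $\lambda_m^*$ were 0, the equality in (17) would force $\lambda^*=\lambda^\circ$, which violates the Kuhn-Tucker condition at the index $m$. Hence all indices are of type-I, and

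$$
1-\theta_{\max}=\beta\le B_{mm}\le2M\lambda_m^*\le4M^3|\delta|.
$$

**Proof of (b).** Below, $K_1,\ldots,K_4,N_0,N_1$ are powers of $M$ with absolute positive integer exponents. Each is chosen sufficiently large in terms of the preceding ones. Put

$$
\nu^N\equiv\lambda^N-\lambda^\circ,\qquad\alpha_N\equiv\lambda_m^N,\qquad V_N\equiv D(\lambda^\circ\|\lambda^N),\qquad U_N\equiv V_N-\alpha_N.
$$

Let $N_*\le\infty$ be the first $N$ with $\alpha_N<4M^2|\delta|$. For $N<N_*$ we have $4M^2|\delta|\le\alpha_N\le\|\nu^N\|$, so (18) gives

$$
\alpha_N/2\le\|\lambda^N-\lambda^*\|\le2\|\nu^N\|.\tag{19}
$$

*Decay of $V_N$.* For $N<N_*$, Eqs. (2), (3), (4) and (18) give

$$
V_N-V_{N+1}\ge\frac{\|\nu^N\|^2}{2M^2}-\frac{M^2\delta^2}2\ge\frac{\|\nu^N\|^2}{4M^2}.\tag{20}
$$

Hence $V_N\le\log m$ for $N\le N_*$, and Lemma 2(a) gives

$$
0\le U_N\le4M^3\|\nu^N\|^2.\tag{21}
$$

As $\|\nu^N\|\le2$, we have $V_N\le9M^3\|\nu^N\|$. Thus (20) implies $V_N-V_{N+1}\ge V_N^2/K_1$, and so $1/V_{N+1}-1/V_N\ge1/K_1$. Together with Pinsker's inequality, this gives

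$$
\alpha_N\le V_N\le K_1/N,\qquad\|\nu^N\|^2\le2K_1/N,\qquad1\le N\le N_*.\tag{22}
$$

*Change of $\alpha_N$.* We have $\log(\alpha_N/\alpha_{N+1})=\log Z_N-D(P^m\|Q^N)$. By (2) this is at most $\log m$, so

$$
\alpha_N\ge m^{-N-1}\qquad\text{for all }N.\tag{23}
$$

For $N<N_*$, we have more precisely

$$
1-\frac{\alpha_{N+1}}{\alpha_N}\le\log\frac{\alpha_N}{\alpha_{N+1}}\le C-C^\circ+\delta+\sum_jP_j^m\log\frac{Q_j^N}{Q_j^\circ}\le K_2\|\nu^N\|.\tag{24}
$$

Here we used (18), $|\delta|\le\|\nu^N\|/(4M^2)$, and $\log(Q_j^N/Q_j^\circ)\le M\sqrt m\,\|\nu^N\|$.

*Comparison of $\|\nu^N\|$ with $\alpha_N$.* For $N<N_*$, Eqs. (20), (24) and (21) give

$$
\begin{aligned}
U_{N+1}&\le U_N-\frac{\|\nu^N\|^2}{4M^2}+K_2\alpha_N\|\nu^N\|\\
&\le U_N-\frac{\|\nu^N\|^2}{8M^2}+2M^2K_2^2\alpha_N^2\\
&\le(1-2/K_3)U_N+K_3\alpha_N^2.
\end{aligned}
$$

By (22) and (24), we can choose $N_0$ so that

$$
\|\nu^N\|\le\frac1{2M},\qquad\Big(\frac{\alpha_N}{\alpha_{N+1}}\Big)^2\le1+\frac1{K_3},\qquad N_0\le N<N_*.\tag{25}
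$$

In this range, the ratio $\zeta_N\equiv U_N/\alpha_N^2$ satisfies

$$
\zeta_{N+1}\le(1-1/K_3)\zeta_N+2K_3.
$$

If the range is not empty, then $\zeta_{N_0}\le m^{2N_0+3}$ by (23). Choose $N_1\ge N_0+K_3(2N_0+3)\log m$. Then $\zeta_N\le2K_3^2+1$ for $N_1\le N<N_*$. By Lemma 2(b), $\|\nu^N\|^2\le5U_N+\alpha_N^2$, and hence

$$
\|\nu^N\|\le K_4\alpha_N,\qquad N_1\le N<N_*.\tag{26}
$$

*Proof of (10).* Eqs. (19), (22) and (26) give $\|\lambda^N-\lambda^*\|\le2K_1K_4/N$ for $N_1\le N<N_*$. For $1\le N<N_1$, the distance is trivially at most $2N_1/N$.

Next, (24), (25) and (26) give

$$
\frac1{\alpha_{N+1}}-\frac1{\alpha_N}\le K_2K_4\frac{\alpha_N}{\alpha_{N+1}}\le2K_2K_4,\qquad N_1\le N<N_*.
$$

With (23), we obtain $1/\alpha_N\le m^{N_1+1}+2K_2K_4N$ for all $N\le N_*$. For large $\kappa$, therefore,

$$
2/\alpha_N\le e^K+KN,\qquad N\le N_*.\tag{27}
$$

By (19), both bounds on $\|\lambda^N-\lambda^*\|$ in (10) hold for $1\le N<N_*$. The last bound in (10) follows from

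$$
C-I(\lambda^N)\ge D(Q^N\|Q^*)\ge\frac{\|\lambda^N-\lambda^*\|^2}{2M^2}.
$$

Finally, if $N_*$ is finite, (27) gives $e^K+KN_*>1/(2M^2|\delta|)\ge1/(K|\delta|)$. Thus every $N$ in the range stated in (b) is less than $N_*$. $\blacksquare$

## Appendix B: Proof of Theorem 7

**The case $m=2$.** Both indices are of type-I, and the eigenvalues of $B$ are 1 and $\beta$. Since the $\chi^2$-divergence dominates $D$,

$$
\beta={\rm tr}\,B-1=\sum_i\lambda_i^*\Big(\sum_j\frac{(P_j^i)^2}{Q_j^*}-1\Big)\ge C.
$$

The two rows are at $\ell_1$-distance at least $2/q$. By Pinsker's inequality, $C\ge I((1/2,1/2))\ge1/(2q^2)$. This proves the upper bound. The binary symmetric channel in the proof of Theorem 5 has $\beta\le4/q^2$ for every $q\ge2$, which proves the lower bound.

**Upper bound for $q=2$.** Write $w=w^*$ and $x=x^*$. Regard the type-I rows as the edges of a graph on the outputs, where a row with the single entry 2 is a loop. There is no isolated vertex. By (7), $x_jx_k=1$ on an edge $jk$, and $x_j=2$ at a loop. Since the rows are independent, each component is a tree, or contains exactly one cycle, which is odd or a loop.

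In a component with a cycle, $x_j\in\{1/2,1,2\}$. In a tree whose two color classes have $a$ and $b$ vertices, $x$ is constant on each class and has the same sum on both. So its values are $\sqrt{b/a}$ and $\sqrt{a/b}$, respectively. For a type-III index, $e^{4\delta_i}$ equals $x_j^2x_k^2$ or $x_j^4/16$. This is a rational number greater than 1 with denominator $O(m^2)$, so $1/\delta_i=O(m^2)$.

It remains to bound $1/\beta$. Let $A_{\rm I}$ consist of the type-I rows. For each edge $e$, we choose a column vector $u^e$ such that $A_{\rm I}u^e$ is the unit vector of $e$.

- If $e$ lies on a cycle, let $u^e$ alternate between $\pm1/2$ on the tree obtained from its component by deleting $e$.
- Otherwise, let $u^e$ alternate between $\pm1$ on the subtree that $e$ separates from the cycle, or from a fixed root if the component is a tree.

Elsewhere $u^e$ is zero. Then $w_e=xu^e$. By (8), the column vectors $(\sqrt{2x_j/w_e}\,u_j^e)_j$ form a right inverse of $Y$. Bounding its operator norm by its Frobenius norm, we get

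$$
\frac1\beta\le\sum_e\frac2{w_e}\sum_jx_j(u_j^e)^2.\tag{28}
$$

In a component with a cycle, $w_e=xu^e$ is a positive multiple of $1/4$. Since $\sum_jx_j\le2m$, all such components together contribute $O(m^2)$ to (28).

In a tree, suppose that the subtree of $e$ has $a'$ and $b'$ vertices in the two classes. Then $w_e=|a'b-b'a|/\sqrt{ab}>0$. Different subtrees with the same pair $(a',b')$ are disjoint, and $x$ sums to $2\sqrt{ab}$ on the tree. So the tree contributes at most

$$
4ab\sum\frac1{|a'b-b'a|},
$$

where the sum is over $0\le a'\le a$ and $0\le b'\le b$ with $a'b\ne b'a$. Put $g\equiv\gcd(a,b)$. Each value of $a'b-b'a$ is a multiple of $g$ in $[-ab,ab]$ and is taken at most $g+1$ times. Hence the sum is at most $4(1+\log ab)$. Adding over the components gives $1/\beta=O(m^2\log m)$.

**Lower bound for $q=2$.** Let $a\ge3$ be odd, and put $b\equiv a+2$. Divide $[0,ab]$ into $a$ intervals of length $b$, and also into $b$ intervals of length $a$. These $a+b$ intervals are the outputs. The inputs are the cells of the common refinement, and each cell is an edge joining the two intervals that contain it. Since $a$ and $b$ are coprime, the graph is a tree with $m=2a+1$ edges. The weights $w_e=({\rm length\ of\ }e)/\sqrt{ab}$ satisfy (7), so all indices are of type-I.

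For $a/4\le i<a/2$, the cell $e_i\equiv[ib,(i+1)a]$ has length $a-2i$. Deleting this edge separates the cells on its left from those on its right. Let $\phi$ be the function on the vertices that is 0 at the left end, increases by $1/w_{e_i}$ across each $e_i$, and is constant across all other edges. Its total increase is

$$
H\equiv\sum_{a/4\le i<a/2}\frac{\sqrt{ab}}{a-2i}=\Omega(a\log a).
$$

Put $z_j\equiv\pm\sqrt{x_j}\,\phi_j$, with the sign given by the color class of $j$. By (8), $\|Yz\|^2=H/2$. The kernel of $Y$ is spanned by $(\pm\sqrt{x_j})_j$. Among the intervals of length $b$, which have $x_j\ge1$, at least $a/4$ have $\phi_j=0$ and at least $a/4$ have $\phi_j=H$. The squared distance from $z$ to the kernel is therefore

$$
\min_c\sum_jx_j(\phi_j-c)^2\ge aH^2/8.
$$

Thus $1/\beta\ge aH/4=\Omega(m^2\log m)$. The other values of $m\ge7$ follow by adding noiseless inputs as in (9), and the identity matrix covers $m<7$. $\blacksquare$
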